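\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Eigenvalue Density of the Doubly Correlated Wishart Model:
An Elementary Proof of the Finite Size Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly correlated Wishart model describes Gaussian $p\times n$ data matrices
with correlated rows and correlated columns. Waltner, Wirtz and Guhr used
supersymmetry to express its eigenvalue density in closed form in the complex case
and as a fourfold integral in the real case. We give a short proof of both formulas
based on ordinary Gaussian integrals and the Cauchy--Binet formula. It holds for all
$p$ and $n$, all positive definite correlation matrices and every point of the
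positive axis. In the real case we correct two misprints, and we define the
oscillatory integral by a Gaussian cutoff, which can be dropped for $n\ge5$.
\end{abstract}

\section{Introduction}

Random matrices entered statistics with Wishart's work on sample covariances
\cite{Wish}. They have since become a standard reference against which measured
correlation spectra are judged. When $p$ observables are recorded at $n$ times,
one has to allow for correlations among the observables as well as among the times.
The Gaussian ensemble with one prescribed correlation matrix for each of these two
directions is the doubly correlated Wishart model. It also describes wireless
channels with correlated antennas at both ends \cite{MSS,ShinLee}.

Simon and Moustakas \cite{Simon} found the eigenvalue density of the complex model
by a character expansion on the unitary group. Recher, Kieburg, Guhr and Zirnbauer
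\cite{Rech} treated real and complex data with correlations on one side by
supersymmetry. Waltner, Wirtz and Guhr \cite{WWG} extended that calculation to
correlations on both sides. Their main result is a pair of exact formulas for the
density: a finite sum in the complex case and a fourfold integral in the real case.
The derivation passes through a supermatrix integral, a duality between determinants
and superdeterminants, a distribution valued Fourier transform in superspace, and
separate Grassmann expansions for the two cases. They remark that they know no other
route to these results, and we are not aware of a later one.

Here we prove both formulas without any of these tools, for all $p,n\ge1$, all
positive definite correlation matrices and all positive arguments of the density.
The results are Eqs.\ (\ref{S2}) and (\ref{S1}). The latter corrects two misprints
and includes a cutoff that gives the integral a meaning in small dimensions. The
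large matrix approximations and the numerical schemes in \cite{WWG} are not our
subject.

The idea is simple. The inverse characteristic polynomial is a superposition of plane
waves in the data matrix, and their wave vectors are matrices of rank at most one in
the complex case and at most two in the real case. A plane wave merely shifts a
Gaussian matrix. The mean characteristic polynomial of the shifted matrix is a sum
over the minors of the shift. Since the rank is small, this sum stops at order one or
two. Its terms are exactly the groups of terms found in \cite{WWG}.

The ingredients are known. The plane wave representation is used in replica
calculations for this model \cite{MSS}. The orthogonality of minors underlies the
theorem of Godsil and Gutman on matching polynomials \cite{GG}. It gives the mean
determinant in the doubly correlated \cite{ShinLee} and in the noncentral
\cite[Lemma A.1]{DMO} Wishart model, and it is used systematically for finite free
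convolutions \cite{FFC,Marcus}. Disposing of the numerator before reducing the
commuting integrals is in the spirit of Fyodorov \cite{Fyo}, who does so with
Grassmann variables. The generating function, and the Fourier transform and angular
integration for ordinary $2\times2$ matrices at the end, are as in \cite{Rech,WWG}.
Our contribution is the combination that leads to the identity (\ref{master}). The
proof uses no result from these references.

We fix the model in Sec.\ \ref{model} and prove the identity for both symmetry
classes at once in Sec.\ \ref{shift}. We evaluate it for complex data in
Sec.\ \ref{complex} and for real data in Sec.\ \ref{real}.

\section{Doubly Correlated Wishart Model}\label{model}

Let $W$ be a real ($\beta=1$) or complex ($\beta=2$) $p\times n$ matrix with
probability density
\begin{equation}
P_\beta(W|C,D)\propto\exp\Big(-\frac\beta2\tr D^{-1}W^\dagger C^{-1}W\Big).
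\end{equation}
The matrices $C$ and $D$ are positive definite, and real for $\beta=1$. Multiplying
$W$ on either side by an orthogonal or unitary matrix does not change the spectrum
of $WW^\dagger$. We may therefore replace $C$ and $D$ by the diagonal matrices of
their eigenvalues, $\Lambda={\rm diag}(\Lambda_1,\dots,\Lambda_p)$ and
$\Gamma={\rm diag}(\Gamma_1,\dots,\Gamma_n)$. The entries of $W$ are then independent
centred Gaussians with $\av{|W_{jk}|^2}=\Lambda_j\Gamma_k$.

We want the mean eigenvalue density of $WW^\dagger$,
\begin{equation}\label{dens}
S_\beta(x)=\frac1{\pi p}\lim_{\epsilon\to0^+}\im\av{\tr(x-i\epsilon-WW^\dagger)^{-1}},
\qquad x>0 .
\end{equation}
We shall see that the limit exists locally uniformly. By Stieltjes inversion, it thus
describes the whole eigenvalue distribution on $x>0$. As $W$ has full rank almost
surely, the only other contribution is $(1-n/p)\delta(x)$ when $p>n$. The mean trace
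of the resolvent at $z\in\mathbb C\setminus[0,\infty)$ equals
$\partial_xZ_\beta(z,x)|_{x=z}$, where
\begin{equation}\label{Z}
Z_\beta(z,x)=\av{\frac{\det(x-WW^\dagger)}{\det(z-WW^\dagger)}} .
\end{equation}

Let $K\subset\{1,\dots,p\}$ and $L\subset\{1,\dots,n\}$ have the same size, always
denoted by $q$. We write $[M]_{KL}$ for the minor of a matrix $M$ with rows $K$ and
columns $L$, and we put $\Lambda_K=\prod_{j\in K}\Lambda_j$ and
$\Gamma_L=\prod_{k\in L}\Gamma_k$. Empty minors and products equal one. The results
involve the polynomials
\begin{equation}\label{Q}
Q_{KL}(x)=\sum_{u=0}^{p-q}(-1)^u\,u!\,E_u(\Lambda^{\hat K})\,E_u(\Gamma^{\hat L})\,
x^{p-q-u}.
\end{equation}
Here $E_u(\Lambda^{\hat K})$ is the $u$th elementary symmetric function of the
$\Lambda_j$ with $j\notin K$, and likewise for $\Gamma$. We abbreviate the subscript
$KL$ by $\emptyset$ if $q=0$ and by $jk$ if $K=\{j\}$, $L=\{k\}$.

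\section{Gaussian Shift Approach}\label{shift}

We first take $z=-1/\tau^2$ with $\tau>0$ and proceed in three steps.

\emph{Plane waves.} Let $A$ and $B$ be matrices of sizes $p\times(2/\beta)$ and
$n\times(2/\beta)$ with independent standard Gaussian entries, real or complex like
those of $W$. Put $H=AB^\dagger$. Averaging first over $A$ and then over $B$ gives
\begin{equation}\label{wave}
\av{e^{i\beta\tau\re\tr H^\dagger W}}_{A,B}
=\av{e^{-\beta\tau^2\tr(B^\dagger W^\dagger WB)/2}}_B
=\frac1{\det(1+\tau^2W^\dagger W)}=\frac{z^p}{\det(z-WW^\dagger)} .
\end{equation}
We insert this into (\ref{Z}). The plane wave has modulus one, so we may average over
$W$ first.

\emph{Shift.} A real centred Gaussian $w$ of variance $v$ satisfies
$\av{e^{itw}f(w)}=e^{-vt^2/2}\av{f(w+ivt)}$ for every polynomial $f$. We apply this
to each real component of each $W_{jk}$, where $v=\Lambda_j\Gamma_k/\beta$, and get
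\begin{equation}\label{shifted}
\av{e^{i\beta\tau\re\tr H^\dagger W}\det(x-WW^\dagger)}_W
=e^{\beta\tr(ab)/(2z)}\av{\det\big(x-(W+M)(\overline W+N)^T\big)}_W
\end{equation}
with
\[
M=i\tau\Lambda H\Gamma,\qquad N=i\tau\Lambda\overline H\Gamma,\qquad
a=A^\dagger\Lambda A,\qquad b=B^\dagger\Gamma B .
\]
In the exponent we used $\sum_{j,k}\Lambda_j\Gamma_k|H_{jk}|^2=\tr ab$.

\emph{Minors.} A minor of $W$ of order $u$ is a signed sum of $u!$ products of
distinct entries. The entries are independent and centred, so different products are
orthogonal. Hence
\begin{equation}\label{orth}
\av{[W]_{UV}[\overline W]_{U'V'}}=\delta_{UU'}\delta_{VV'}\,|U|!\,\Lambda_U\Gamma_V .
\end{equation}
The Cauchy--Binet formula and the Laplace expansion read
\begin{align*}
\det\big(x-(W+M)(\overline W+N)^T\big)
&=\sum_{|I|=|J|}(-1)^{|I|}x^{p-|I|}\,[W+M]_{IJ}\,[\overline W+N]_{IJ},\\
[W+M]_{IJ}&=\sum_{K\subset I,\ L\subset J}\pm\,[M]_{KL}\,[W]_{I\setminus K,\,J\setminus L}.
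\end{align*}
The signs depend only on the index sets, so they are the same for $\overline W+N$.
By (\ref{orth}), only terms with the same pair $K,L$ in both factors survive the
average, and their signs cancel. The sum over $I\setminus K$ and $J\setminus L$
produces (\ref{Q}):
\begin{equation}\label{minors}
\av{\det\big(x-(W+M)(\overline W+N)^T\big)}_W
=\sum_{K,L}(-1)^q\,[M]_{KL}[N]_{KL}\,Q_{KL}(x).
\end{equation}

Now $[M]_{KL}[N]_{KL}=z^{-q}\Lambda_K^2\Gamma_L^2\,|[H]_{KL}|^2$. This vanishes for
$q>2/\beta$, because $H$ has rank at most $2/\beta$. Equations (\ref{wave}),
(\ref{shifted}) and (\ref{minors}) therefore prove our central identity
\begin{equation}\label{master}
Z_\beta(z,x)=\sum_{q=0}^{2/\beta}(-1)^q\sum_{|K|=|L|=q}
\Lambda_K^2\Gamma_L^2\,Q_{KL}(x)\,F_{KL}(z)
\end{equation}
for $z<0$, where
\begin{equation}\label{F}
F_{KL}(z)=z^{-p-q}\av{\big|[AB^\dagger]_{KL}\big|^2\,e^{\beta\tr(ab)/(2z)}}_{A,B}.
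\end{equation}

In the next two sections we evaluate $F_{KL}$. In each case we find that it extends
analytically to $\mathbb C\setminus[0,\infty)$ and has locally uniform boundary values
$F_{KL}(x-i0)$ on $x>0$. Then (\ref{master}) holds in the whole cut plane by the
identity theorem, and (\ref{dens}) becomes
\begin{equation}\label{Sgen}
S_\beta(x)=\frac1{\pi p}\sum_{q=0}^{2/\beta}(-1)^q\sum_{|K|=|L|=q}
\Lambda_K^2\Gamma_L^2\,Q_{KL}'(x)\,\im F_{KL}(x-i0).
\end{equation}

\section{Closed Form of the Density in the Complex Case}\label{complex}

We derive the formula in Sec.\ \ref{c1} and identify it with that of \cite{WWG} in
Sec.\ \ref{c2}.

\subsection{Expression for the Density}\label{c1}

For $\beta=2$, $a=\sum_j\Lambda_j|A_j|^2$ and $b=\sum_k\Gamma_k|B_k|^2$ are sums of
independent exponential variables. Put
\[
\lambda_j=\frac1{\Lambda_j},\qquad\gamma_k=\frac1{\Gamma_k},\qquad
\Delta_j(\lambda)=\prod_{l\ne j}(\lambda_j-\lambda_l),\qquad
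c=\frac{(-1)^{p+n}}{\det\Lambda\,\det\Gamma},
\]
and suppose for the moment that $\Lambda$ and $\Gamma$ have simple spectra. Partial
fractions give
\[
\av{e^{-ta}}=\prod_{j=1}^p\frac1{1+\Lambda_jt}
=\frac{(-1)^{p-1}}{\det\Lambda}\sum_{j=1}^p\frac1{\Delta_j(\lambda)(\lambda_j+t)},
\qquad t\ge0 .
\]
The same formula for $b$ shows that $b$ has the density
$(-1)^{n-1}(\det\Gamma)^{-1}\sum_ke^{-\gamma_kb}/\Delta_k(\gamma)$. We set $t=-b/z$,
integrate against this density and substitute $b=\lambda_jy$ in the $j$th term. The
result is
\begin{equation}\label{F0}
F_\emptyset(z)=c\,z^{1-p}\int_0^\infty\frac{\psi(y)\,dy}{z-y},\qquad
\psi(y)=\sum_{j=1}^p\sum_{k=1}^n
\frac{e^{-y\lambda_j\gamma_k}}{\Delta_j(\lambda)\Delta_k(\gamma)} .
\end{equation}
By the residue theorem,
\begin{equation}\label{psi}
\psi(y)=\oint\frac{d\xi}{2\pi i}\oint\frac{d\zeta}{2\pi i}\,
\frac{e^{-y\xi\zeta}}{\prod_j(\xi-\lambda_j)\prod_k(\zeta-\gamma_k)},
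\end{equation}
where the contours enclose all poles and lie in the sector $|\arg|<\pi/4$. Thus
$\psi$ is smooth in $y,\lambda,\gamma$, also where eigenvalues coincide. It decays
exponentially in $y$ together with its derivatives, locally uniformly in
$\lambda,\gamma$. By continuity, the formula for $F_\emptyset$ holds for arbitrary
spectra.

The terms with $q=1$ are derivatives of $F_\emptyset$. Indeed,
$|[AB^\dagger]_{jk}|^2=|A_j|^2|B_k|^2$, and for bounded $f$
\[
\av{|A_j|^2f(\Lambda_j|A_j|^2)}
=\partial_{\Lambda_j}\int_0^\infty f(t)\,e^{-t/\Lambda_j}\,dt
=\partial_{\Lambda_j}\Big(\Lambda_j\av{f(\Lambda_j|A_j|^2)}\Big).
\]
Hence $F_{jk}=z^{-1}\partial_{\Lambda_j}\partial_{\Gamma_k}(\Lambda_j\Gamma_kF_\emptyset)$.
The product $\Lambda_j\Gamma_kc$ depends on neither $\Lambda_j$ nor $\Gamma_k$, and
$\Lambda_j^2\partial_{\Lambda_j}=-\partial_{\lambda_j}$. Therefore
\begin{equation}\label{F1}
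\Lambda_j^2\Gamma_k^2F_{jk}(z)=c\,\Lambda_j\Gamma_k\,z^{-p}
\int_0^\infty\frac{\partial_{\lambda_j}\partial_{\gamma_k}\psi(y)\,dy}{z-y} .
\end{equation}

The integrals in (\ref{F0}) and (\ref{F1}) are Cauchy transforms of smooth real
functions. They are analytic in the cut plane and have locally uniform boundary
values on $x>0$, with imaginary parts given by $\im(x-i0-y)^{-1}=\pi\delta(x-y)$.
Equation (\ref{Sgen}) yields our first main result: \emph{for all $p,n\ge1$, all
positive $\Lambda_j,\Gamma_k$ and all $x>0$,}
\begin{equation}\label{S2}
S_2(x)=\frac{(-1)^{p+n}}{p\,x^p\det\Lambda\,\det\Gamma}
\bigg[x\,Q_\emptyset'(x)\,\psi(x)-\sum_{j=1}^p\sum_{k=1}^n\Lambda_j\Gamma_k\,Q_{jk}'(x)\,
\frac{\partial^2\psi(x)}{\partial\lambda_j\,\partial\gamma_k}\bigg],
\end{equation}
\emph{where $\psi$ is given by (\ref{psi}), which for simple spectra is the finite
sum in (\ref{F0}).}

\subsection{Comparison with Previous Results}\label{c2}

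For simple spectra we can write out the derivatives. With
\[
g_k(y)=\frac{\partial}{\partial\gamma_k}\sum_{l=1}^n\frac{e^{-y\gamma_l}}{\Delta_l(\gamma)}
=\sum_{l\ne k}\frac{e^{-y\gamma_l}}{\Delta_l(\gamma)(\gamma_l-\gamma_k)}
-\frac{y\,e^{-y\gamma_k}}{\Delta_k(\gamma)}
-\sum_{l\ne k}\frac{e^{-y\gamma_k}}{\Delta_k(\gamma)(\gamma_k-\gamma_l)}
\]
we have
\[
-\frac{\partial^2\psi(x)}{\partial\lambda_j\,\partial\gamma_k}
=-\frac{x\,g_k'(x\lambda_j)}{\Delta_j(\lambda)}
+\sum_{l\ne j}\frac{g_k(x\lambda_j)}{\Delta_j(\lambda)(\lambda_j-\lambda_l)}
+\sum_{l\ne j}\frac{g_k(x\lambda_l)}{\Delta_l(\lambda)(\lambda_j-\lambda_l)} .
\]
This turns (\ref{S2}) into Eq.\ (32) of \cite{WWG}, term by term. The three large
round brackets there are $-g_k'(x\lambda_j)$, $g_k(x\lambda_j)$ and $g_k(x\lambda_l)$.

\section{Real Case}\label{real}

\subsection{Expression for the Density}

For $\beta=1$ we regard the rows $A_j$ and $B_k$ of $A$ and $B$ as column vectors in
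$\mathbb R^2$, so that $a=\sum_j\Lambda_jA_jA_j^T$ and $b=\sum_k\Gamma_kB_kB_k^T$.
For families $X=(X_j)$ and $Y=(Y_k)$ of symmetric $2\times2$ matrices we define
\begin{equation}\label{w}
w_\emptyset=1,\qquad w_{jk}=\tr X_jY_k,\qquad
w_{\{j,j'\}\{k,k'\}}=(X_j*X_{j'})(Y_k*Y_{k'}),
\end{equation}
where $X_j*X_{j'}=\tr X_j\tr X_{j'}-\tr X_jX_{j'}$. Since
$\det(u,v)^2=|u|^2|v|^2-(u^Tv)^2$ in the plane, the squared minor in (\ref{F}) is
$w_{KL}$ evaluated at the dyads $X_j=A_jA_j^T$ and $Y_k=B_kB_k^T$. It is linear in
each dyad that it contains. So we need only two averages over a standard Gaussian
vector $v\in\mathbb R^2$:
\begin{equation}\label{gauss}
\av{e^{-v^T\kappa v/2}}={\det}^{-1/2}(1+\kappa),\qquad
\av{vv^Te^{-v^T\kappa v/2}}=(1+\kappa)^{-1}\,{\det}^{-1/2}(1+\kappa).
\end{equation}
Here $\kappa$ is symmetric, and either positive semidefinite or purely imaginary.
Roots of determinants always mean products of the principal roots of the eigenvalues.

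\emph{Average over $A$.} We use (\ref{gauss}) with $\kappa=-\Lambda_jb/z$ and find
\begin{equation}\label{FB}
F_{KL}(z)=\av{\Phi(z,b)\;w_{KL}\big(X(z,b),(B_kB_k^T)\big)}_B,
\end{equation}
where
\[
\Phi(z,\rho)=z^{-p}\prod_{j=1}^p{\det}^{-1/2}(1-\Lambda_j\rho/z),\qquad
X_j(z,\rho)=(z-\Lambda_j\rho)^{-1}.
\]
Let $0<\alpha<\pi/2$ and $\alpha\le\arg z\le2\pi-\alpha$. For $t\ge0$ the number
$1-t/z$ avoids the negative axis and has modulus at least $\sin\alpha$. The integrand
in (\ref{FB}) is thus analytic in $z$ and bounded by a constant times
$|z|^{-p-q}(\tr B^TB)^q$ in every such sector. This continues $F_{KL}$ to the cut
plane.

\emph{Boundary values.} Let $\tilde F_{KL}$ be the average (\ref{FB}) with $B$
uniform on the sphere $\tr B^TB=1$. In polar coordinates, with $y=\tr B^TB$,
\[
F_{KL}(z)=\frac1{2^n(n-1)!}\int_0^\infty y^{n-p-1}e^{-y/2}\,\tilde F_{KL}(z/y)\,dy .
\]
For $\im z<0$ the bound above lets us rotate the contour to the ray $\arg y=\pi/4$.
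The rotated integral is analytic for $-\pi<\arg z<\pi/4$. Hence $F_{KL}(x-i\epsilon)$
converges locally uniformly on $x>0$, and (\ref{Sgen}) is justified.

\emph{Average over $B$.} Fix a nonreal $z$. Let $\rho$ and $\sigma$ run over the real
symmetric $2\times2$ matrices, with $d[\rho]=d\rho_{11}d\rho_{22}d\rho_{12}$. The
function
\[
\delta_\eta(\rho)=\frac1{32\pi^3}\int d[\sigma]\,e^{i\tr(\sigma\rho)/2-2\eta\tr\sigma^2}
\]
is a Gaussian probability density that concentrates at zero as $\eta\to0^+$. Both
$\Phi(z,\rho)$ and $X_j(z,\rho)$ are continuous and bounded in $\rho$, because
$|z-t|\ge|\im z|$ for real $t$. By dominated convergence and Fubini's theorem,
\begin{equation}\label{moll}
F_{KL}(z)=\lim_{\eta\to0^+}\int d[\rho]\,\Phi(z,\rho)
\av{\delta_\eta(\rho-b)\,w_{KL}\big(X(z,\rho),(B_kB_k^T)\big)}_B .
\end{equation}
We insert the integral for $\delta_\eta$ and use (\ref{gauss}) with
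$\kappa=i\Gamma_k\sigma$. With $Y_k=(1+i\Gamma_k\sigma)^{-1}$ and
$\Psi=\prod_k\det^{-1/2}(1+i\Gamma_k\sigma)$ this gives
\begin{equation}\label{six}
F_{KL}(z)=\lim_{\eta\to0^+}\frac1{32\pi^3}\int d[\rho]\int d[\sigma]\,
e^{i\tr(\sigma\rho)/2-2\eta\tr\sigma^2}\,\Phi\,\Psi\,w_{KL}(X,Y).
\end{equation}

\emph{Angles.} We write
\[
\rho=\frac12\begin{pmatrix}R+r\cos\phi&r\sin\phi\\ r\sin\phi&R-r\cos\phi\end{pmatrix},
\qquad R,r\in\mathbb R,\quad 0\le\phi<2\pi,
\]
and parametrize $\sigma$ in the same way by $S$, $s$ and $\phi+\theta$. Allowing for
the double covering, $d[\rho]=|r|\,dR\,dr\,d\phi/8$. Moreover
$\tr(\sigma\rho)/2=(RS+rs\cos\theta)/4$ and $2\tr\sigma^2=S^2+s^2$. The eigenvalues
of $X_j$ and $Y_k$ are
\begin{equation}\label{XY}
X_j^\pm=\frac1{z-\Lambda_j(R\pm r)/2},\qquad Y_k^\pm=\frac1{1+i\Gamma_k(S\pm s)/2},
\end{equation}
and, with principal roots,
\begin{equation}\label{roots}
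\Phi\,\Psi=\prod_{j=1}^p\sqrt{X_j^+}\sqrt{X_j^-}\;\prod_{k=1}^n\sqrt{Y_k^+}\sqrt{Y_k^-}.
\end{equation}
The sign in (\ref{roots}) is right because both sides are continuous, never vanish,
and agree at $\rho=\sigma=0$. The $X_j$ commute with each other, as do the $Y_k$.
Hence
\[
X_j*X_{j'}=X_j^+X_{j'}^-+X_j^-X_{j'}^+,\qquad
\tr X_jY_k=\frac12\sum_{\mu,\nu=\pm}(1+\mu\nu\cos\theta)\,X_j^\mu Y_k^\nu,
\]
and similarly for $Y_k*Y_{k'}$. Nothing depends on $\phi$. The means of
$e^{irs\cos\theta/4}$ and $\cos\theta\,e^{irs\cos\theta/4}$ over $\theta$ are $J_0$
and $iJ_1$, where all Bessel functions have the argument $rs/4$. For $q=1$ we thus
obtain the four terms $\frac12(J_0+i\mu\nu J_1)X_j^\mu Y_k^\nu$. They contribute
equally, as one sees from the reflection $s\to-s$ in the inner integral followed by
$r\to-r$ in the outer one. The outer integral may be split for this purpose, since
(\ref{moll}) remains absolutely convergent when $X_j$ is replaced by either of its
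two bounded spectral components.

The overall constant is $(2\pi)^2/(8^2\cdot32\pi^3)=1/(512\pi)$. Inserting everything
into (\ref{master}), we arrive at
\begin{equation}\label{Z1}
Z_1(z,x)=\frac1{512\pi}\lim_{\eta\to0^+}\int_{\mathbb R^2}dR\,dr\int_{\mathbb R^2}dS\,ds\,
|rs|\,e^{iRS/4-\eta(S^2+s^2)}\,\Phi\,\Psi\,T(z,x)
\end{equation}
for nonreal $z$, where
\begin{align}\label{T}
T(z,x)={}&J_0\,Q_\emptyset(x)
-2\,(J_0+iJ_1)\sum_{j=1}^p\sum_{k=1}^n\Lambda_j^2\Gamma_k^2\,Q_{jk}(x)\,X_j^-Y_k^-\nonumber\\
&+J_0\sum_{j\ne j'}\sum_{k\ne k'}\Lambda_j^2\Lambda_{j'}^2\Gamma_k^2\Gamma_{k'}^2\,
Q_{\{j,j'\}\{k,k'\}}(x)\,X_j^-X_{j'}^+Y_k^+Y_{k'}^- .
\end{align}
The last sums run over ordered pairs. In the same way (\ref{Sgen}) yields our second
main result: \emph{for all $p,n\ge1$, all positive $\Lambda_j,\Gamma_k$ and all $x>0$,}
\begin{equation}\label{S1}
S_1(x)=\frac1{512\pi^2p}\lim_{\epsilon\to0^+}\lim_{\eta\to0^+}\im
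\int_{\mathbb R^2}\!dR\,dr\int_{\mathbb R^2}\!dS\,ds\,
|rs|\,e^{iRS/4-\eta(S^2+s^2)}\,\Phi\,\Psi\,T',
\end{equation}
\emph{where $T'$ is (\ref{T}) with each $Q_{KL}$ replaced by $Q_{KL}'$, and
$z=x-i\epsilon$ in (\ref{XY}) and (\ref{roots}).}

\subsection{Comparison with Previous Results}

No convergence prescription is given in \cite{WWG}. One is needed in general: for
$n=1$ the matrix $b$ has rank one, and the inner integral in (\ref{six}) tends to a
singular measure. A Gaussian cutoff is also the definition adopted in \cite{Rech}.
It can be dropped in all but the smallest dimensions. Indeed, with
$s_\pm=(S\pm s)/2$, the function $|s\Psi|$ is bounded by a constant times
$\prod_\pm(1+|s_\pm|)^{1-n/2}$, which is integrable for $n\ge5$. Ordinary Fourier
inversion then gives (\ref{six}) with $\eta=0$. If also $p\ge5$, the same bound for
$|r\Phi|$ shows that the fourfold integral converges absolutely for $\epsilon>0$, so
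the order of integration is immaterial.

The three terms of $T'$ give $S_{1,1}$, $S_{1,2}$ and $S_{1,3}$ in Eqs.\ (40)--(43)
of \cite{WWG}, apart from two misprints there. First, the prefactors of
Eqs.\ (41)--(43) lack a factor $1/\pi$, which Eqs.\ (13) and (39) of that paper also
require. Second, $J_0-iJ_1$ in Eqs.\ (39) and (42) should read $J_0+iJ_1$. In
addition, Eq.\ (39) omits the constant terms of the $Q_{KL}$ that appear in our
(\ref{Z1}); these do not affect the density.

The sign can be tested by hand. Take $p=2$, $n=1$ and
$\Lambda_1=\Lambda_2=\Gamma_1=1$. Then $Q_\emptyset=x^2-2x$ and $Q_{j1}=x$. The
eigenvalues of $b$ are $0$ and $y=|B_1|^2$, and $y$ has the density $e^{-y/2}/2$.
Equation (\ref{FB}) gives
\[
F_\emptyset=\av{\frac1{z(z-y)}},\qquad F_{j1}=\av{\frac{y}{z(z-y)^2}} .
\]
From (\ref{Sgen}) we get $S_1(x)=e^{-x/2}/4$. This is correct, since the only nonzero
eigenvalue of $WW^T$ is a sum of two squared standard Gaussians. Reversing the sign
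of $J_1$ amounts to replacing $\tr X_jY_k$ by $X_j*Y_k$. This would turn $F_{j1}$
into $\av{y\,z^{-2}(z-y)^{-1}}$ and the density into $(1/2-1/x)e^{-x/2}$, which is
negative for $x<2$.

\section{Conclusions}

We proved the exact formulas of Waltner, Wirtz and Guhr for the eigenvalue density on
the positive axis, the real one with the corrections and the cutoff described above.
One Gaussian shift and the orthogonality of minors replace the passage to superspace
and all Grassmann expansions, for both symmetry classes at once. What remains is a
partial fraction decomposition in the complex case and a Fourier inversion for
$2\times2$ matrices in the real case.

The proof also explains the shape of the formulas. The factorials and elementary
symmetric functions are second moments of minors of $W$. There are two groups of
terms for complex data and three for real data because the shift has rank at most one
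or two. The real integral is still oscillatory, and we have not addressed the problem
of its efficient numerical evaluation raised in \cite{WWG}.

\end{document}
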